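# A Lower Bound on the Controllable Dimension of Polysystems with Many Feedback Hyperedges

Claude

*Autonomous unpublished manuscript*

**Abstract.** Accessibility and the absence of hyperedge dilations have been proposed as a criterion for structural controllability of odd homogeneous polynomial systems. Sufficiency is known when one feedback hyperedge is enough to meet the two conditions. We prove a combinatorial lower bound on the generic dimension of the controllable subspace of every accessible directed hypergraph. For linear systems it equals Hosoe's formula. We then prove the criterion, with no bound on the number of feedback hyperedges, for hypergraphs with a matching that is free of an explicit degeneracy, called twinning, among unactuated vertices. This covers the one-feedback case, $k$-partite hypergraphs in which each input acts on one part, and hypergraphs in which no two vertices share a monomial. The criterion remains open when every matching has this degeneracy.

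## 1 Introduction

We study the system
$$\dot x=f(x)+Bu,\qquad x\in\mathbb R^n,\quad u\in\mathbb R^m, \tag{1}$$
where $f$ is homogeneous of odd degree $d=k-1$ and only the sparsity of $(f,B)$ is known. The *tails* of a vertex $i\in[n]$ are the monomials of $f_i$ and the inputs $u_j$ with $B_{ij}\ne0$. Each tail of $i$ forms a *hyperedge* with head $i$ and carries its own coefficient. A vertex is *actuated* if one of its tails is an input. The system is *structurally controllable* if some choice of the coefficients makes it strongly controllable.

For $d=1$, Lin (1974) and Shields and Pearson (1976) showed that structural controllability is equivalent to accessibility and the absence of dilations. Hosoe (1980) showed that, under accessibility, the generic dimension of the controllable subspace is the largest number of vertices covered by disjoint stems and cycles.

Pickard (2023) stated the hypergraph analogue of Lin's theorem, but the argument there does not establish sufficiency. Pickard, Mao, Yang and Chen (2026) proved necessity. They proved sufficiency when some accessible, dilation-free spanning subhypergraph has at most $n+1$ hyperedges, that is, at most one feedback hyperedge. To our knowledge this is the strongest previous result for directed hypergraphs of higher degree.

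Our results use the following notions, defined fully in Sections 2 and 3. A *selection* chooses one tail for each vertex, and it is a *matching* if the chosen tails are distinct. Roughly, two vertices are *twins* if repeatedly substituting the selected tails gives them trees of the same shape whose leaves eventually multiply to the same monomial. A *compatible coloring*, possibly with one color, makes this comparison finer.

**Theorem 1.** *If every vertex is accessible, then for every selection the generic dimension of the controllable subspace is at least the number of twin classes. For $d=1$, some selection gives equality.*

**Theorem 2.** *Suppose that every vertex is accessible, and fix a matching and a compatible coloring. If equality is the only twinning in which each actuated vertex is alone in its class, then (1) is structurally controllable.*

**Theorem 3.** *Under any one of the following hypotheses, (1) is structurally controllable if and only if it has no inaccessible vertex and no dilation.*

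- *(a) In some compatible coloring, no tail contains two distinct unactuated vertices of the same color.*
- *(b) Some matching gives the unactuated vertices tails with linearly independent exponent vectors.*
- *(c) For some matching, one vertex meets all cycles formed by the matched hyperedges among unactuated vertices.*
- *(d) No monomial is a tail of two different vertices.*

Case (a) includes $k$-partite hypergraphs in which each input acts on one part. It also includes all networks $\dot x_i=\sum_ja_{ij}x_j^d+(Bu)_i$. Case (c) contains the one-feedback theorem. None of the four cases bounds the number of feedback hyperedges. We also show that Lin's conditions, read with ordered tails, characterize generic success of the Kronecker rank test of Pickard (2023) for every tensor pattern (Corollary 1). We do not prove the criterion for all hypergraphs, and Section 5 gives an example outside Theorem 2.

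The proofs interpolate between an acyclic system and the monomial system of the selection. Three ingredients have classical precedents. The determinant argument is a noncommutative version of the invariance of zeros under feedback, in the spirit of Corfmat and Morse (1976). Restricting an identity among products of linear forms to one factor is standard for depth-three circuits (Dvir and Shpilka, 2007). The three-term identities that arise are the completely reducible pencils studied by Falk and Yuzvinsky (2007).

Section 2 reviews polynomial controllability and Section 3 defines the hypergraph structures. Section 4 proves the theorems, and Section 5 gives a polynomial-time certificate.

## 2 Polynomial Systems

We use the theorem of Jurdjevic and Kupka (1985) in the form given by Chen et al. (2021).

**Theorem 4.** *For odd $d$, system (1) is strongly controllable if and only if the smallest subspace that contains $\operatorname{Im}B$ and is closed under the symmetric $d$-linear form of $f$ is $\mathbb R^n$.*

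We call this subspace the controllable subspace. By polarization, closure under the $d$-linear form is the same as closure under $f$.

### 2.1 Patterns with Slots

It is useful to let $f$ have several vector arguments. A *pattern with $s$ slots* assigns to each vertex a set of tails. Each tail is an input or a monomial of degree $d$ in variables $x_{\kappa,a}$, where $\kappa\in[s]$ and $a\in[n]$. A *realization* is a map $\varphi(x_1,\dots,x_s,u)$ whose $i$th coordinate is a linear combination of the tails of $i$.

A subspace $W\subseteq\mathbb C^n$ is *invariant* if $\varphi(W^s\times\mathbb C^m)\subseteq W$. Let $R(\varphi)$ be the smallest invariant subspace, and let $r$ be the maximum of its dimension over all realizations. The space $R(\varphi)$ is spanned by vectors that are polynomial in the coefficients. Hence the maximum is attained outside a proper algebraic set, and in particular at real, nonzero coefficients.

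System (1) is the case $s=1$, and it is structurally controllable exactly when $r=n$. Another case is Algorithm 1 of Pickard (2023), adapted from Chen et al. (2021), which repeatedly applies an unfolded tensor to Kronecker products of vectors. For a tensor with independent nonzero entries, it computes $R(\varphi)$ for the *Kronecker pattern*. This pattern has $s=d$ and tails $x_{1,a_1}\cdots x_{d,a_d}$.

### 2.2 Colorings

**Definition 1.** A coloring $c:[n]\to[s]$ of (1) is *compatible* if two conditions hold. All heads of any one input have the same color. Hyperedges whose monomial tails have the same multiset of colors have heads of the same color.

The constant coloring is always compatible. Suppose the vertices form $k$ parts, each hyperedge with a monomial tail has one vertex in each part (counting its head), and each input acts on one part. Then the parts form a compatible coloring.

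**Proposition 1.** *For a compatible coloring, replacing each $x_a$ by $x_{c(a),a}$ does not change $R(\varphi)$.*

*Proof.* The columns of $B$ are each supported on one color. The $d$-linear form maps vectors of this kind to vectors of this kind. So the controllable subspace is spanned by such vectors and is closed under projection onto each color. It is therefore invariant for the pattern with slots. Conversely, setting all slots equal shows that a subspace invariant for that pattern is invariant for (1). ∎

## 3 Directed Hypergraphs

### 3.1 Accessibility and Dilations

We follow the definitions of Pickard et al. (2026). The *accessible* vertices form the smallest set containing every vertex that has an input tail, or a tail all of whose variables belong to vertices in the set. Thus all vertices are accessible exactly when they can be ordered so that each $i$ has an *access tail* $\pi_i$ that is an input or involves only earlier vertices.

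A *dilation* is a set of vertices that has fewer distinct tails than members. By Hall's theorem, there is no dilation exactly when a matching exists.

### 3.2 Twins

Fix a selection $\mu=(\mu_1,\dots,\mu_n)$. Let $M_\kappa$ be the $n\times n$ matrix whose $(i,a)$ entry is the exponent of $x_{\kappa,a}$ in $\mu_i$. Its row $i$ is zero if $\mu_i$ is an input. Put $M=\sum_\kappa M_\kappa$, and write $M_w=M_{\kappa_1}\cdots M_{\kappa_t}$ for a word $w=\kappa_1\cdots\kappa_t$.

**Definition 2.** An equivalence relation $\approx$ on $[n]$ is a *twinning* of $\mu$ if $i\approx j$ implies the following.

- **(T1)** Rows $i$ and $j$ of $M_w$ agree for every word $w$ of length $n$.
- **(T2)** The tails $\mu_i$ and $\mu_j$ become equal when $x_{\kappa,a}$ is identified with $x_{\kappa,b}$ for all $\kappa$ and all $a\approx b$. Distinct inputs are never identified.

The *twin classes* are the classes of the coarsest twinning, which we now construct. The spaces $\sum_{|w|=t}\operatorname{Im}M_w$ decrease with $t$ and are stable from $t=n$ on. Their limit $S$ satisfies $S=\sum_\kappa M_\kappa S$.

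Let $i\approx_0j$ mean that $y_i=y_j$ for all $y\in S$, which is (T1). Let $i\approx_{t+1}j$ mean that $\mu_i$ and $\mu_j$ become equal under the identifications given by $\approx_t$. Since $S=\sum_\kappa M_\kappa S$, the relation $\approx_1$ refines $\approx_0$. By induction $\approx_{t+1}$ refines $\approx_t$. The limit is a twinning, and every twinning refines it.

## 4 Structural Controllability for Polysystems

### 4.1 Necessary

Necessity is known (Pickard et al., 2026), and the short argument works with slots. The vectors supported on accessible vertices form an invariant subspace. On a dilation the coordinates of $\varphi$ are linearly dependent, so the image of $\varphi$ lies in a hyperplane. Either obstruction gives $r<n$.

### 4.2 The Lower Bound

In this subsection the pattern may have any number of slots, and every vertex is accessible. Fix a selection $\mu$ and access tails $\pi$. Let $\rho\le r$ be the generic dimension of $R(\varphi)$ in the family $\varphi_i=\alpha_i\mu_i+\beta_i\pi_i$. We study the subfamily
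$$\varphi^\theta_i=\theta_i\mu_i+(1-\theta_i)\pi_i,\qquad\theta\in\mathbb C^n,$$
in which the all-ones vector $\mathbf 1$ is a fixed point for the input $u=\mathbf 1$.

**Proposition 2.** *For every $\theta$, the map $\varphi^\theta$ has an invariant subspace of dimension $\rho$ that contains $\mathbf 1$.*

*Proof.* For coefficients $(\alpha,\beta)$, put $F(x)=\varphi(x,\dots,x,\mathbf 1)$. Let $E$ be the variety of triples $(\alpha,\beta,x)$ with $x\in(\mathbb C^*)^n$ and $F(x)=x$. Solving for $\beta$ identifies $E$ with $\mathbb C^n\times(\mathbb C^*)^n$, so $E$ is irreducible. Let $E'\subseteq E$ be the set where $x$ lies in an invariant subspace of dimension $\rho$. It is Zariski closed, because the Grassmannian is projective.

At $(\alpha,\beta)=(0,\mathbf 1)$ the iterate $F^n$ is the constant map $\mathbf 1$. For nearby coefficients, $F^n$ is therefore a contraction of the closed polydisc of radius $2$. Its unique fixed point $x(\alpha,\beta)$ depends continuously on the coefficients and is close to $\mathbf 1$. By uniqueness it is also fixed by $F$. It is a limit of iterates of $0$, so it lies in $R(\varphi)$.

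Near $(0,\mathbf 1,\mathbf 1)$, the variety $E$ is the graph of $x(\alpha,\beta)$. Since $\dim R(\varphi)=\rho$ generically, $E'$ contains a nonempty Euclidean open subset of $E$. Hence $E'=E$. Finally, $(\theta,\mathbf 1-\theta,\mathbf 1)\in E$. ∎

Let $J_\kappa(\theta)$ be the Jacobian of $\varphi^\theta$ with respect to slot $\kappa$ at the all-ones point, and let $b(\theta)=\varphi^\theta(0,\dots,0,\mathbf 1)$. An invariant subspace containing $\mathbf 1$ contains $b$ and is stable under every $J_\kappa$. Note that $J_\kappa(\mathbf 1)=M_\kappa$.

We need a theorem of Amitsur (see Rowen, 1980). A nonzero noncommutative polynomial over a field of characteristic zero, evaluated at generic $q\times q$ matrices, has nonzero determinant for all large $q$. The same holds for a nonzero power series, by taking its lowest homogeneous part.

**Proposition 3.** *For generic $\theta$, every subspace that contains $b$ and is stable under all $J_\kappa$ contains $\operatorname{Im}J_w$ for all words $w$ of length $n$.*

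*Proof.* Over $\mathbb C(\theta)$, let $C$ be the span of all vectors $J_wb$, including $b$. Let $\bar J_\kappa$ be the maps induced on the quotient by $C$. Take generic $q\times q$ matrices $Z_1,\dots,Z_s$ with $q$ large, and put
$$L=\sum_\kappa J_\kappa\otimes Z_\kappa,\qquad\bar L=\sum_\kappa\bar J_\kappa\otimes Z_\kappa,\qquad\Delta=\det(I-L),\qquad\bar\Delta=\det(I-\bar L).$$
As polynomials in $Z$, both determinants have constant term $1$, and $\bar\Delta$ divides $\Delta$. By Gauss's lemma, $\bar\Delta$ lies in $\mathbb C[\theta,Z]$ and divides $\Delta$ in that ring. We show that $\bar\Delta=1$.

Let $T=(I-L)^{-1}(b\otimes I)$, with blocks $T_1,\dots,T_n$. For an input tail $\tau$ put $D_\tau=I$. For a monomial tail $\tau=\prod x_{\kappa,a}^{e_{\kappa,a}}$ put $D_\tau=\sum e_{\kappa,a}Z_\kappa T_a$. Then
$$T_i=D_{\pi_i}+\theta_iH_i,\qquad\text{where }H_i=D_{\mu_i}-D_{\pi_i}.$$
These are power series in the noncommuting $Z_\kappa$. Let $\mathcal O$ be the set of $i$ for which the series $H_i$ is zero.

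*Step 1: $\bar\Delta$ does not involve $\theta_i$ for $i\notin\mathcal O$.* Write $H_i=c_iT+\delta_iI$, where the block row $c_i$ and the scalar $\delta_i$ do not involve $\theta$. Set
$$K=\begin{pmatrix}I-L&-b\otimes I\\ c_i&\delta_iI\end{pmatrix}.$$
By the Schur complement formula and Amitsur's theorem, $\det K=\Delta\det H_i\ne0$. Adding $\theta_i$ times the last block row to block row $i$ removes $\theta_i$ from $K$. So $\det K$ does not involve $\theta_i$.

In a basis adapted to $C$, the rows of $K$ belonging to the quotient are $(0,\ I-\bar L,\ 0)$. Thus $\bar\Delta$ divides $\det K$, and by Gauss's lemma it does so in $\mathbb C[\theta,Z]$. This proves Step 1.

*Step 2: $\bar\Delta=1$.* Put $\theta=0$ and replace every $Z_\kappa$ by one scalar $z$. By induction along the access order, each $T_a$ becomes a nonzero polynomial in $z$ with nonnegative coefficients. Let $\ell(a)$ be its degree. Since $T_i=D_{\pi_i}$, we have $\ell(a)<\ell(i)$ for every vertex $a$ in $\pi_i$. For $i\in\mathcal O$ we also have $T_i=D_{\mu_i}$, so the same holds for every vertex $a$ in $\mu_i$.

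Consequently, whenever $\theta_i=0$ for all $i\notin\mathcal O$, the matrices $J_\kappa$ are strictly triangular in the order given by $\ell$. At such points $\Delta=1$, so $\bar\Delta=1$. By Step 1, $\bar\Delta=1$ identically.

*Step 3.* It follows that $\bar L$ is nilpotent for all $Z$. Fix a generic numerical $\theta$, and take $Z_\kappa$ to be the complex conjugate of $\bar J_\kappa$, padded with zeros. For every $t\ge1$,
$$0=\operatorname{tr}\bar L^t=\sum_{|w|=t}|\operatorname{tr}\bar J_w|^2.$$
Thus all elements of the nonunital algebra generated by the $\bar J_\kappa$ have trace zero, and hence are nilpotent. By Engel's theorem they are simultaneously strictly triangular, so $\bar J_w=0$ for $|w|=n$. ∎

Let $\Gamma$ be the set of pairs $(\theta,W)$ such that $W$ has dimension $\rho$, is invariant under $\varphi^\theta$, and contains $\mathbf 1$ and all $\operatorname{Im}J_w(\theta)$ with $|w|=n$. This set is closed, so its projection to $\theta$-space is closed. By Propositions 2 and 3 the projection is dense. Hence **every $\theta$ occurs in $\Gamma$**, including $\theta=\mathbf 1$.

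**Proposition 4.** *If $(\mathbf 1,W_0)\in\Gamma$, then for each $t$ the space $W_0$ contains every vector that is constant on the classes of $\approx_t$.*

*Proof.* Here $\varphi^\theta=\mu$ and $S\subseteq W_0$. Set all inputs to $1$ and compose $\mu$ with itself to depth $n$, using fresh arguments at all $s^n$ leaves. The resulting map $\Psi$ sends tuples from $W_0$ into $W_0$. With coordinatewise exponentials,
$$\Psi\big((e^{y_w})_{|w|=n}\big)=\exp\Big(\sum_{|w|=n}M_wy_w\Big).$$
Restrict $\log\Psi$ to tuples from $W_0$ near the all-ones point. It takes values in $S$. Its derivative is onto $S$, because $W_0\supseteq S=\sum_{|w|=n}M_wS$. Hence $e^y\in W_0$ for all small $y\in S$.

Exponentials of distinct linear forms are linearly independent. So these vectors span all vectors constant on the classes of $\approx_0$.

Now assume the claim for $t$, and evaluate $\mu$ on vectors constant on the classes of $\approx_t$. Its coordinates become monomials in the class values, or inputs. Two of them coincide exactly when their vertices are $\approx_{t+1}$-equivalent. Distinct monomials are independent, so the claim holds for $t+1$. ∎

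*Proof of Theorem 1.* By Proposition 4, $r\ge\rho=\dim W_0$ is at least the number of twin classes. This holds for any pattern with slots.

For $d=1$, use one slot and choose $\mu$ along an optimal family of disjoint stems and cycles. If two distinct covered vertices were twins, their predecessors would be distinct covered twins by (T2). Iterating this contradicts (T1). So the number of twin classes is at least Hosoe's value of $r$. ∎

### 4.3 Sufficient

Theorem 2 needs more, because its hypothesis allows twins that involve actuated vertices. We regard the variables $x_1,\dots,x_n$ as linear forms on a subspace $W$. Monomials are *distinct* if they differ formally, and *dependent* if their restrictions to $W$ are linearly dependent.

**Lemma 1.** *If every set of at most $p$ variables is independent, then so is every set of at most $p$ distinct monomials.*

*Proof.* We use induction on $p$. For $p=1$, a product of nonzero forms is nonzero. For $p>1$, take a relation with between $2$ and $p$ nonzero terms, and divide by their greatest common divisor. Some variable $\xi$ divides some but not all of the terms. On the hyperplane $\xi=0$ of $W$, any $p-1$ of the other variables are independent, and between $1$ and $p-1$ terms survive. This contradicts the induction hypothesis. ∎

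Suppose now that the smallest dependent sets of variables have size $g\ge3$, and call them *circuits*. A *flat family* is a set of $N\ge g$ distinct monomials of equal degree spanning a space of dimension $g-1$. It is *reduced* if its greatest common divisor is $1$. By Lemma 1, any $g$ members satisfy a relation that is unique up to scale and has no zero coefficient.

**Lemma 2.** *The members of a reduced flat family are pairwise coprime. Given $g$ members, any choice of one variable from each of $g-1$ of them extends to a circuit by a variable of the last.*

*Proof.* Take $g$ members and divide by their greatest common divisor. If a variable divided two of the quotients, setting it to zero would leave a relation with between $1$ and $g-2$ terms. This contradicts Lemma 1 on that hyperplane. So any two of the $g$ members have the same greatest common divisor as all $g$. Since $g\ge3$, all pairs in the family have the same greatest common divisor, which must be $1$.

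For the second claim, the last member vanishes wherever the $g-1$ chosen variables do. So one of its variables lies in their span. ∎

*Proof of Theorem 2.* Use the slots given by the coloring, and let $\mu$ be the matching. For each actuated vertex $i$, choose $\pi_i$ to be an input, with $\pi_i=\mu_i$ if $\mu_i$ is an input. Let $h(x)=\mu(x,\dots,x,\mathbf 1)$. Since a vertex determines its slot, distinct monomial tails remain distinct in $h$.

*Step 1: choosing a subspace.* Let $\Theta$ be the set where $\theta_i=1$ for all unactuated $i$. Some irreducible component $\Gamma'$ of the part of $\Gamma$ over $\Theta$ maps onto $\Theta$. Choose $(\mathbf 1,W_0)\in\Gamma'$.

Dependence of a finite set of monomials is a closed condition on the subspace, and there are countably many such sets. We may therefore choose $(\theta,W)\in\Gamma'$ so that every set dependent on $W$ is dependent on $W_0$. We may also require that the $\theta_i$ at actuated vertices be distinct and different from $0$ and $1$.

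The vector $h^n(x)$ is constant on the classes of $\approx_0$, so it lies in $W_0$ for all $x\in\mathbb C^n$. This gives:

> $(*)$ If monomials $P_1,\dots,P_N$ are dependent on $W$, then the monomials $P_a\circ h^n$ are not all distinct.

It suffices to prove that $W=\mathbb C^n$. Suppose not.

*Step 2: $g\ge3$.* Since $\mathbf 1\in W$, no variable vanishes on $W$, and proportional variables are equal. Write $i\approx j$ if $x_i=x_j$ on $W$.

If $i$ is actuated, the coefficient of the input $\pi_i$ in $\varphi_i^\theta$ differs from its coefficient in every other coordinate. The vector of these coefficients lies in $W$, so $i$ is alone in its class.

If $i\approx j$ are distinct, invariance gives $\mu_i=\mu_j$ on $W^s$, and unique factorization gives (T2). Also $x_i=x_j$ on $W_0\supseteq S$, which gives (T1). By hypothesis $\approx$ is equality, so $g\ge3$.

*Step 3: pulling back flat families.* Put $F(x)=\varphi^\theta(x,\dots,x,0)$, so that $F(W)\subseteq W$. If $\mu_i$ is a monomial, then $F_i=\theta_ih_i$.

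A circuit relation $\sum c_ix_i=0$ gives $\sum c_i\varphi_i^\theta=0$. If some vertex of the circuit were matched to an input, setting $u=0$ would leave a relation among fewer than $g$ distinct monomials. By Lemma 1 there could be no such monomials. All vertices of the circuit would then be matched to distinct inputs, which are independent. This is impossible. So the tails $h_i$ of a circuit are monomials and form a flat family.

By Lemma 2, every variable of a reduced flat family $(P_a)$ lies in a circuit. Hence the $P_a\circ h$ are monomials of equal degree, and they span a space of dimension at most $g-1$ on $W$. If they are distinct, they form a flat family.

Let $N$ be the largest size of a flat family. By Lemma 2, $N\le n$. We claim:

> For every reduced flat family $P_1,\dots,P_N$, the monomials $P_a\circ h$ are distinct.

Applying the claim $n$ times, and removing the common factor each time, contradicts $(*)$. It remains to prove the claim. For a variable $y=x_i$, write $h_y=h_i$.

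*Step 4: the case $g\ge4$.* By Lemma 2, any three variables from three different members lie in a circuit. The tails of that circuit form a flat family, so their pairwise greatest common divisors agree. Thus, for $y$ and $y'$ from different members, $\gcd(h_y,h_{y'})$ is unchanged when either variable is replaced by a variable from a third member. Such replacements connect all these pairs, so the greatest common divisor is a fixed monomial $G$.

The monomials $h_y/G$ are nonconstant, and they are coprime for variables from different members. The $P_a\circ h$ are therefore distinct.

*Step 5: the case $g=3$.* Take a counterexample of least degree. Any two members span the family. So if two of the $P_a\circ h$ are equal, all are proportional on $W$, and by Lemma 1 all are equal.

Let $X$ be the set of variables of the family. Choose a variable $\xi$ whose exponent $\nu(y)$ in $h_y$ is not constant on $X$. Put
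$$\nu_0=\min_{y\in X}\nu(y),\qquad A=\{y\in X:\nu(y)>\nu_0\}.$$
Write $P_a=P'_aP''_a$, where $P'_a$ collects the variables in $A$. The exponents of $\xi$ in the $P_a\circ h$ are equal and $A$ is nonempty. Hence every $P'_a$ is nonconstant.

Take $x\in W$ with $\xi(x)=0$ and all other variables nonzero. The projection of $W$ to the coordinates $X$ is closed, and it contains the projection of $F(x')/\xi(x')^{\nu_0}$ whenever $x'\in W$ and $\xi(x')\ne0$. Letting $x'\to x$ gives $w\in W$ with
$$y(w)=\theta_y\,(h_y/\xi^{\nu_0})(x)\qquad(y\in X).$$
Among the variables of $X$, exactly those in $A$ vanish at $w$.

Evaluate the relation $\sum c_aP_a=0$ among any three members at $w+\varepsilon v$, with $v\in W$. The lowest power of $\varepsilon$ gives
$$\sum c_aP''_a(w)\,P'_a(v)=0,$$
summed over those of the three for which $\deg P'_a$ is least. Two distinct monomials are independent, so all three terms occur. Thus $(P'_a)$ is a reduced flat family of size $N$, and its degree is smaller because $A\ne X$. The relation among three of its members is unique up to scale, so the ratios $P''_a(w)/P''_b(w)$ do not depend on $x$.

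By minimality the $P'_a\circ h$ are distinct. Dividing them by their greatest common divisor gives a reduced flat family $(Q_a)$ with
$$\frac{Q_a}{Q_b}=\frac{P''_b\circ h}{P''_a\circ h}.$$
The right side does not involve $\xi$. Since the $Q_a$ are pairwise coprime, $\xi$ divides none of them. By the previous paragraph, the right side is constant on the hyperplane $\xi=0$ of $W$. So the $Q_a$ are proportional on that hyperplane.

Choose a variable $y_1$ of $Q_1$. By unique factorization, each $Q_a$ has a variable $y_a$ proportional to $y_1$ on the hyperplane. Then $\xi,y_1,\dots,y_N$ are $N+1$ distinct variables spanning a space of dimension $2$. This contradicts the maximality of $N$, and the theorem follows. ∎

### 4.4 Classes of Hypergraphs

*Proof of Theorem 3.* Necessity was shown in Section 4.1. Assume accessibility, and let $\mu$ be a matching, chosen as in the hypothesis for (b) and (c). Suppose that $\approx$ is a twinning other than equality in which actuated vertices are alone in their classes. By Theorem 2, it suffices to reach a contradiction.

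Let $D$ be the span of the row vectors $e_i-e_j$ with $i\approx j$. It is nonzero and supported on unactuated vertices. By (T2) and (T1), $DM\subseteq D$ and $DM^n=0$.

(a) Use the given coloring, and take distinct $i\approx j$. Their tails are distinct but have the same actuated factors. So in some slot $\kappa$ their unactuated factors are $x_a^p$ and $x_b^p$, with $p\geq1$, $a\approx b$ and $a\ne b$. Then $(e_i-e_j)M_\kappa=p(e_a-e_b)$. Repeating this $n$ times contradicts (T1).

(b) The rows of $M$ at unactuated vertices are independent, so multiplication by $M$ is injective on $D$. This contradicts $DM^n=0$.

(c) Let $M'$ be the restriction of $M$ to unactuated vertices. It acts on $D$ as $M$ does. Draw an arc $a\to i$ of weight $M'_{ia}$ whenever this entry is nonzero, and let $v$ meet all cycles.

By (T2), each pair of distinct equivalent vertices has a pair of distinct equivalent predecessors. Some ordered pair eventually repeats. So there is $j\ne v$ with $j\approx v$ that lies on a closed walk through $v$.

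Let $\Lambda_a(z)$ be the weighted generating function, by length, of nonempty walks from $v$ to $a$ that have no intermediate visit to $v$. It is a polynomial. Every such walk to $j$ extends to one that returns to $v$, so $1\le\deg\Lambda_j<\deg\Lambda_v$. Hence
$$\sum_{t\ge0}\big((M'^t)_{vv}-(M'^t)_{jv}\big)z^t=\frac{1-\Lambda_j(z)}{1-\Lambda_v(z)}$$
is not a polynomial. This contradicts $DM^n=0$.

(d) Replace $\mu_i$ by $\pi_i$ at each unactuated vertex. No other vertex has this tail, so the result is still a matching. It has no cycles among unactuated vertices, and (c) applies. ∎

To recover the one-feedback theorem, take an accessible, dilation-free spanning subhypergraph with at most $n+1$ hyperedges. All its vertices but at most one have a single tail, so $\mu_i=\pi_i$ at those vertices. Every cycle passes through the remaining vertex, and (c) applies.

**Corollary 1.** *For any tensor pattern with independent nonzero entries, the Kronecker test generically returns rank $n$ if and only if there is no inaccessible vertex and no dilation, with tails read as ordered tuples.*

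*Proof.* Necessity is in Section 4.1. In a Kronecker pattern each monomial tail has one variable in each slot. The argument for (a) then shows that a matching has no distinct twins. Apply the bound of Theorem 1, which holds for patterns with slots. ∎

The corollary concerns the test. To certify (1), the tensor must first be symmetrized over its tail modes, since different ordered tails can represent the same monomial.

## 5 A Test for Structural Controllability

Given a compatible coloring, Theorem 2 yields the following certificate.

1. Check accessibility and find a matching $\mu$. If either step fails, the system is not structurally controllable.
2. Compute $S$ by iterating $S\leftarrow\sum_\kappa M_\kappa S$ from $S=\mathbb Q^n$, and form the partition $\approx_0$.
3. Put each actuated vertex in its own class. Split classes that violate (T2) until none does.
4. If all classes are singletons, the system is structurally controllable.

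Bases in step 2 can be taken from columns of the products $M_w$ with $|w|\le n$, whose entries are at most $d^n$. Step 3 makes fewer than $n$ splits. The test therefore runs in deterministic polynomial time.

A failure at step 4 is inconclusive. Consider this cubic pattern, with all coefficients suppressed:
$$\begin{aligned}
\dot x_1&=u,&\dot x_2&=x_1^3,&\dot x_3&=x_1^3+x_1x_5x_8,&\dot x_4&=x_1^3+x_1x_6x_7,\\
\dot x_5&=x_3^3,&\dot x_6&=x_3^2x_4,&\dot x_7&=x_3x_4^2,&\dot x_8&=x_4^3.
\end{aligned}$$
Its matching is unique. For every compatible coloring, the classes $\{3,4\}$ and $\{5,6,7,8\}$, with $1$ and $2$ left alone, form a twinning. The reason is the identity $x_3^3\cdot x_4^3=x_3^2x_4\cdot x_3x_4^2$.

The pattern is nevertheless structurally controllable. Its controllable subspace contains $e_1$, $v=f(e_1)$ and $v'=f(e_1+f(v))-f(e_1)$. Generically $v$ and $v'$ have independent projections to coordinates $3$ and $4$. Applying $f$ to their span produces $e_5,\dots,e_8$, after which $e_3$, $e_4$ and $e_2$ follow.

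Thus the hypothesis of Theorem 2 is not necessary. Any counterexample to the full criterion must have a nontrivial twinning among its unactuated vertices for every matching and every compatible coloring. Whether such a counterexample exists remains open.

## References

C. Chen, A. Surana, A. Bloch and I. Rajapakse. Controllability of hypergraphs. *IEEE Transactions on Network Science and Engineering* 8(2):1646–1657, 2021.

J.-P. Corfmat and A. S. Morse. Structurally controllable and structurally canonical systems. *IEEE Transactions on Automatic Control* 21(1):129–131, 1976.

Z. Dvir and A. Shpilka. Locally decodable codes with two queries and polynomial identity testing for depth 3 circuits. *SIAM Journal on Computing* 36(5):1404–1434, 2007.

M. Falk and S. Yuzvinsky. Multinets, resonance varieties, and pencils of plane curves. *Compositio Mathematica* 143(4):1069–1088, 2007.

S. Hosoe. Determination of generic dimensions of controllable subspaces and its application. *IEEE Transactions on Automatic Control* 25(6):1192–1196, 1980.

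V. Jurdjevic and I. Kupka. Polynomial control systems. *Mathematische Annalen* 272(3):361–368, 1985.

C.-T. Lin. Structural controllability. *IEEE Transactions on Automatic Control* 19(3):201–208, 1974.

J. Pickard. Structural controllability of polysystems via directed hypergraph representation. arXiv:2310.09964, 2023.

J. Pickard, X. Mao, S. Yang and C. Chen. Structural controllability of large-scale hypergraphs. arXiv:2603.19955, 2026.

L. H. Rowen. *Polynomial Identities in Ring Theory*. Academic Press, 1980.

R. Shields and J. Pearson. Structural controllability of multiinput linear systems. *IEEE Transactions on Automatic Control* 21(2):203–212, 1976.
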